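# How much smoothing do functional principal components need? An exact bandwidth condition in the uniform norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study kernel-based principal components of fully observed continuous curves in the uniform norm. We assume moment conditions and a Hölder condition on the covariance, but no modulus of continuity for the trajectories. Fix a covariance in a class that includes the fractional Brownian and Matérn covariances of index $\nu<1$. We find the necessary and sufficient condition on bandwidths $h_n\to0$ for the estimate of a simple eigenfunction, centred at its smoothed population version, to be asymptotically normal in $C[0,1]$ for all processes with that covariance and those moments. Under our weakest moment condition, $1/h_n$ must be bounded by a power of $n$ if $\nu<1/2$, and by a tower of exponentials of $n$ of fixed height if $\nu=1/2$. For $\nu\le1/2$, there are bounded processes with the given covariance for which the whole linear span of the raw curves approaches the eigenfunctions arbitrarily slowly.

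*MSC:* primary 62H25; 60F17; secondary 62G15

*Keywords:* Functional principal components; Kernel methods; Central limit theorem in $C[0,1]$; Simultaneous confidence bands

## 1. Introduction

When the observations are curves, their principal components are interpreted from a graph. One asks where an eigenfunction peaks, where it changes sign, and whether these features exceed the sampling error. Such questions call for a limit law in $C[0,1]$, whereas the classical theory of Dauxois et al. (1982) is set in $L^2[0,1]$.

Smooth estimates were defined through roughness penalties by Rice and Silverman (1991) and Silverman (1996). Boente and Fraiman (2000) instead convolved each trajectory with a kernel of bandwidth $h$. They proved that, once the bias is negligible, their estimates have the same $L^2$ limit as the raw ones. They stressed that no lower bound on $h$ is needed, and ended with the questions of how to choose $h$ and whether smoothing helps. The gains found by Pezzulli and Silverman (1993) for fully observed curves are of second order.

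Results in the uniform norm were obtained by Hall and Hosseini-Nasab (2009), Dette et al. (2020), Cai et al. (2026) and Holzmann and Wilk (2026), among others. Their assumptions control the trajectories, typically through a Hölder constant with finite moments. Conditions on the covariance alone go back to Hahn (1977). She proved the central limit theorem in $C[0,1]$ when $E(X(t)-X(s))^2\le\omega^2(|t-s|)$ and $\int_0^1\omega(\delta)\delta^{-3/2}\,d\delta<\infty$; see Hahn and Klass (1977) for the sharpness of this condition for sample continuity. The integral diverges for the Brownian modulus $\omega(\delta)=\sqrt\delta$, which is the one given by the Lipschitz condition of Boente and Fraiman.

Bounded continuous processes that violate the central limit theorem were constructed by Strassen and Dudley (1969) and Dudley (1974), and we borrow their idea of superposing narrow peaks. Radulović and Wegkamp (2000) and Giné and Nickl (2008) showed that smoothing an empirical measure can restore a uniform central limit theorem. On a grid one could also use the Gaussian approximations of Chernozhukov et al. (2017), but these require the logarithm of the number of points to be less than a power of $n$.

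In this paper we determine exactly how small the bandwidth may be. Truncate Hahn's integral to
$$H(x)=\int_{1/x}^1\omega(\delta)\delta^{-3/2}\,d\delta,$$
and let $d(n,h)$ be the number of iterations of $H$ needed to bring $1/h$ down to $n$. For a simple positive eigenvalue, a modulus $\omega$ bounded by a power, and the moment conditions of Section 2, we prove the following.

- A growth condition on $d(n,h_n)$ gives a root-$n$ Gaussian limit in $C[0,1]$ and valid confidence bands. Both hold for any data-driven bandwidth above $h_n$ that tends to zero. They concern the smoothed eigenfunction, and the eigenfunction itself when the bias is negligible (Theorem 1).
- For each fixed covariance that is as rough as $\omega$, in the sense of (C2) below, the same condition is necessary for the limit to hold for all processes with that covariance (Theorem 2).
- If moreover $H$ is unbounded, there are bounded processes with that covariance for which even the best linear combination of the raw curves converges arbitrarily slowly (Theorem 3).

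Thus, in the uniform norm, smoothing can improve an arbitrarily slow rate to $n^{-1/2}$. Section 3 contains the main estimate: at resolution $h$, only $O(d(n,h))$ of the curves can have a narrow peak at the same place. The three theorems are proved in Section 4.

## 2. Notation and background

Let $X_1,\dots,X_n$, $n\ge2$, be independent copies of a centred process $X$ with continuous trajectories on $[0,1]$ and covariance function $\gamma$. The covariance operator $\boldsymbol\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenfunctions $\phi_1,\phi_2,\dots$. We fix $j$ and assume throughout that $\lambda_j$ is positive and simple.

Besides the norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ and the $L^2$ inner product $(\cdot,\cdot)$, we use
$$\|x\|_*^2=\|x\|_2^2+x(0)^2+x(1)^2.$$
This is the norm of the Hilbert space $L^2_*$ built on Lebesgue measure plus unit masses at $0$ and $1$. Let $\mathscr B$ and $\mathscr B_*$ be the spaces of continuous maps from $[0,1]$ to $L^2$ and to $L^2_*$, with the supremum norm. We write $\gamma_1\preceq\gamma_2$ if $\gamma_2-\gamma_1$ is nonnegative definite. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $h$.

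Fix a nondecreasing function $\omega:(0,1]\to(0,1]$ such that $\omega(\delta)/\delta$ is nonincreasing and $\omega(\delta)\le\delta^a$ for some $0<a\le1$. Put
$$\gamma_\omega(t,s)=\sum_{k\in\mathbb Z}\sigma_k^2\cos 2\pi k(t-s),\qquad \sigma_0=1,\quad \sigma_k=|k|^{-1/2}\omega(1/|k|).$$
We consider two conditions on $\gamma$. The second is used only for the negative results.

**(C1)** $\gamma(t,t)+\gamma(s,s)-2\gamma(t,s)\le C\omega^2(|t-s|)$ for $t\ne s$.

**(C2)** $g(t)g(s)\gamma_\omega(t,s)\preceq\gamma(t,s)$ for some Lipschitz function $g\not\equiv0$ with $g(0)=g(1)=0$.

**Remark 1.** Both conditions hold, with $\omega(\delta)=\delta^\nu$, for the fractional Brownian and Matérn covariances of index $\nu\in(0,1)$. They hold with $\nu=1/2$ for Brownian motion, the Brownian bridge and the Ornstein–Uhlenbeck process.

To check (C2), note that the reproducing kernel space of $\gamma_\omega$ is the periodic Sobolev space of order $\nu+1/2$. In each example, multiplication by a smooth $g$ with compact support in $(0,1)$ maps this space boundedly into the reproducing kernel space of $\gamma$. Rescale $g$ to make the map a contraction. Its adjoint sends $\gamma(\cdot,t)$ to $g(t)\gamma_\omega(\cdot,t)$, which gives (C2).

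For $2\le p\le\infty$, let $\mathscr P_p(\gamma)$ be the class of centred continuous processes with covariance $\gamma$ such that
$$\sup_tE|X(t)|^q<\infty\ \text{ for some }q>4,\qquad F=\|X\|_*\|X\|_\infty\in L^p(P).\tag{1}$$
For example, (1) holds with $p=2$ if $E\|X\|_\infty^q<\infty$ for some $q>4$, and with $p=\infty$ if $X$ is uniformly bounded.

Let $\mathbf R_j$ be the operator that vanishes on $\phi_j$ and inverts $\lambda_j-\boldsymbol\Gamma$ on the orthogonal complement of $\phi_j$. An element $A\in\mathscr B$ acts from $L^2$ to $C[0,1]$ by $(Av)(t)=(A(t),v)$. The following lemma is a variant of the differentiability result of Holzmann and Wilk (2026).

**Lemma 1.** *Let $\gamma$ be continuous. There is a continuously differentiable map $\Phi$ from a neighbourhood of $\gamma$ in $\mathscr B$ to $C[0,1]$ such that, for every nonnegative definite symmetric kernel $A$ in this neighbourhood, $\Phi(A)$ is the $j$th unit eigenfunction of $A$ and $(\Phi(A),\phi_j)>0$. As $A,A'\to\gamma$,*
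$$\Phi(A)-\Phi(A')=\mathbf R_j(A-A')\phi_j+o(\|A-A'\|_{\mathscr B}).\tag{2}$$

**Proof.** Consider the equation $(A\phi-\lambda\phi,\ \|\phi\|_2^2-1)=0$ for $(\phi,\lambda)\in C[0,1]\times\mathbb R$. Its derivative in $(\phi,\lambda)$ at $(\gamma,\phi_j,\lambda_j)$ is
$$(v,l)\mapsto\big((\boldsymbol\Gamma-\lambda_j)v-l\phi_j,\ 2(v,\phi_j)\big).$$
This is a bijection of $L^2\times\mathbb R$. It is also a bijection of $C[0,1]\times\mathbb R$, because $\lambda_j\neq0$ and $\boldsymbol\Gamma v$ is always continuous. The implicit function theorem gives $\Phi$ and (2). Weyl's inequality identifies the eigenvalue near $\lambda_j$ as the $j$th one. □

## 3. The kernel-based estimates and the depth of a bandwidth

Let $K$ be a probability density with $K(u)\le C(1+|u|)^{-3}$, and put $K_h=h^{-1}K(\cdot/h)$ for $0<h\le1$. Following Boente and Fraiman (2000), extend a function $x$ by $x(0)$ to the left of $0$ and by $x(1)$ to the right of $1$. Let $\mathbf K_hx$ be the restriction of $K_h*x$ to $[0,1]$. The operator $\mathbf K_h$ does not increase Hölder constants, and
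$$\|\mathbf K_hx\|_2\le\sqrt3\,\|x\|_*,\qquad \|\mathbf K_hx-x\|_\infty\le Ch\operatorname{Lip}(x).\tag{3}$$

Define
$$X_{ih}=\mathbf K_hX_i,\qquad \gamma_{nh}(t,s)=\frac1n\sum_{i=1}^nX_{ih}(t)X_{ih}(s),\qquad\gamma_h=E\gamma_{nh}.$$
Let $\hat\phi_{jh}$ and $\phi_{jh}$ be the $j$th unit eigenfunctions of $\gamma_{nh}$ and $\gamma_h$, signed to have a nonnegative inner product with $\phi_j$. Let $\hat\lambda_{jh}$ be the eigenvalue of $\hat\phi_{jh}$.

Under (C1), the $L^2(P)$-norm of $\mathbf K_hX(t)-X(t)$ is at most $C\omega(h)\int(1+|u|)K(u)\,du$. Lemma 1 therefore bounds the bias, for small $h$, by
$$\|\phi_{jh}-\phi_j\|_\infty\le C\|\gamma_h-\gamma\|_\infty\le C\omega(h).\tag{4}$$

Let $H(x)$ be as in the Introduction for $x\ge1$, and set $H(x)=0$ for $x<1$. Writing $H^{[k]}$ for the $k$th iterate, define the *depth* of $h$ as
$$d(n,h)=\min\{k\ge1:\ H^{[k]}(1/h)\le n\}.$$
It is finite and nonincreasing in $h$. The bandwidth condition is

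**(B$_p$)** $d(n,h_n)=O(n^\theta)$ with $\theta=\dfrac{p-2}{2p-2}$, if $p<\infty$; $\quad d(n,h_n)=o(\sqrt n)$, if $p=\infty$.

In particular, (B$_2$) says that the depth is bounded.

Put $\rho_m=2^{m/2}\omega(2^{-m})$. Since $\omega$ is nondecreasing and at most $1$, we have for $x\ge1$ and $m\ge1$
$$H(x)\le2\sqrt x,\qquad H(16x)\le6+4H(x),\tag{5}$$
$$H(2^{m+1})-H(2^m)\le\rho_m\le2\{H(2^m)-H(2^{m-1})\}.\tag{6}$$

### 3.1. Joint smoothness of the trajectories

Condition (C1) need not give a modulus of continuity for any one trajectory. It does limit how many trajectories can be irregular at the same place.

Let $m_0=m_0(n)$ be the least integer with $2^{m_0}\ge n^{2/a}$. Denote by $x^\circ$ the piecewise linear interpolant of $x$ on the dyadic grid of mesh $2^{-m_0}$.

**Lemma 2.** *Assume (C1). With probability at least $1-Cn^{-2}$, simultaneously for all $h\in(0,1]$ and all $w_1,\dots,w_n\ge0$,*
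$$\sup_t\sum_{i=1}^nw_i\,(\mathbf K_h|X_i-X_i^\circ|)(t)\le\frac Cn\sum_{i=1}^nw_i+C\max_{\#\mathscr E\le d(n,h)}\sum_{i\in\mathscr E}w_i\|X_i\|_\infty.\tag{7}$$

**Proof.** For a dyadic interval $J=[u,v)$, put
$$\Delta(J)=|X(v)-X(u)|+\Big|X\Big(\frac{u+v}2\Big)-X(u)\Big|+\frac1{|J|}\int_J|X(t)-X(u)|\,dt.$$
Then $E\Delta^2(J)\le C\omega^2(|J|)$. Let $J_m(t)$ be the dyadic interval of length $2^{-m}$ that contains $t$. Telescoping along the left endpoints of these intervals gives, for $M\ge m_0$ and $J=J_M(t)$,
$$\frac1{|J|}\int_J|X-X^\circ|\le\sum_{m=m_0}^M\Delta(J_m(t)).\tag{8}$$

We now group the scales into blocks. Write $b_l=2^{m_l}$, and let $m_{l+1}$ be the least integer $m\ge4m_l$ with $H(2^m)>b_l$. If there is no such integer, all later $m_{l'}$ are infinite and block $l$ is the last one. Since $x>b_{l+1}$ implies $H(x)>b_l$, and $b_0\ge n$, we have
$$1/h\le b_{d(n,h)}.\tag{9}$$

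For each of the $b_l^4$ dyadic intervals $I$ of length $b_l^{-4}$, define
$$D_l(I)=\sup_{t\in I}\sum_{m_l\le m<m_{l+1}}\Delta(J_m(t)).$$
If $m\le4m_l$, the interval $J_m(t)$ is the same for all $t\in I$. If $m>4m_l$, it takes $2^mb_l^{-4}$ values, and we bound the maximum by the square root of the sum of squares. Every $m$ with $4m_l<m<m_{l+1}$ satisfies $H(2^m)\le b_l$. Hence (6) gives
$$\{ED_l^2(I)\}^{1/2}\le C\sum_{m\ge m_l}2^{-am}+Cb_l^{-2}\sum_{4m_l<m<m_{l+1}}\rho_m\le Cb_l^{-a}.$$

Call a curve *exceptional* for $(l,I)$ if its value of $D_l(I)$ exceeds $b_l^{-a/2}$. This has probability at most $Cb_l^{-a}$. Let $k_0=\lceil10/a\rceil$. The curves are independent and $n\le b_l^{a/2}$, so the probability that some pair $(l,I)$ has $k_0$ or more exceptional curves is at most
$$\sum_lb_l^4\,(Cb_l^{-a/2})^{k_0}\le C\sum_lb_l^{-1}\le Cn^{-2}.$$

Assume that this event does not occur. Given $h$, put $d=d(n,h)$ and $M=\max\{m_0,\lceil\log_2(1/h)\rceil\}$. By (9), the sum in (8) involves only blocks $0,\dots,d$. Therefore, for each $J$ of length $2^{-M}$, all but at most $k_0(d+1)\le2k_0d$ curves satisfy
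$$\frac1{|J|}\int_J|X_i-X_i^\circ|\le\sum_{l\geq0}n^{-4^l}\le\frac2n.$$
For the remaining curves this average is at most $2\|X_i\|_\infty$. Thus the average of $f=\sum_iw_i|X_i-X_i^\circ|$ over each such $J$ is bounded by the right side of (7).

Finally, $f(0)=f(1)=0$, so $f$ is extended by zero. Since $|J|\le h$, the bound on $K$ gives $\sum_J|J|\sup_{s\in J}K_h(t-s)\le C$. Hence $\mathbf K_hf\le C\max_J|J|^{-1}\int_Jf$, and (7) follows. □

## 4. Asymptotic results

### 4.1. Asymptotic distribution and confidence bands

We use the following form of Bernstein's inequality.

**Proposition 1** (Yurinskii, 1976). *Let $\zeta_i$ be independent centred random elements of a separable Hilbert space, with $\|\zeta_i\|\le A$ and $\sum_iE\|\zeta_i\|^2\le v$. Then, for $x>0$,*
$$P\Big(\Big\|\sum_i\zeta_i\Big\|>x\Big)\le2\exp\{-x^2/(2v+4Ax)\}.$$

By a union bound, the largest norm among $2^m$ such sums, $m\ge1$, has expectation at most $C(\sqrt{mv}+mA)$.

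Let $Y_i(t)=X_i(t)X_i(\cdot)$. This is an element of $\mathscr B_*$ with norm $F_i=\|X_i\|_*\|X_i\|_\infty$. With independent symmetric signs $\varepsilon_i,\varepsilon_i'$, independent of the sample, put
$$Z_n=\frac1{\sqrt n}\sum_i(Y_i-\gamma),\qquad Z_n'=\frac1{\sqrt n}\sum_i\varepsilon_iY_i,\qquad Z_n''=\frac1{\sqrt n}\sum_i\varepsilon'_iY_i.$$
For these processes, the superscript $\circ$ denotes interpolation in $t$ only.

**Proposition 2.** *Assume (C1) and $X\in\mathscr P_2(\gamma)$. The interpolants of $Z_n,Z_n',Z_n''$ converge jointly in distribution in $\mathscr B_*$. The limits are independent centred Gaussian elements with the covariances of $Y_1$, $\varepsilon_1Y_1$ and $\varepsilon_1'Y_1$.*

**Proof.** By (1), $E\|X\|_*^q<\infty$, so $\sup_tE\|Y_1(t)\|_*^{q/2}<\infty$. Interpolate the $L^4(P)$-norm of $X(t)-X(s)$ between its $L^2(P)$- and $L^q(P)$-norms. The Cauchy–Schwarz inequality then gives, for some $\tau>0$,
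$$E\|Y_1(t)-Y_1(s)\|_*^2\le C|t-s|^{2\tau}.\tag{10}$$
Hence $E\|Z_n^\circ(t)-Z_n(t)\|_*^2\to0$, and likewise for the other two processes. The central limit theorem in Hilbert spaces gives convergence of the finite-dimensional distributions. The three limits are uncorrelated, hence independent.

It remains to prove asymptotic equicontinuity. We treat $Z_n^\circ$; the same argument applies with $\varepsilon_iY_i$ in place of $Y_i$. Choose $\eta>0$ with $(1/2-\eta)q/2>1+\eta$. Let $\tilde Y_i(t)$ be the projection of $Y_i(t)$ onto the ball of radius $n^{1/2-\eta}$ in $L^2_*$, and let $\tilde Z_n=n^{-1/2}\sum_i(\tilde Y_i-E\tilde Y_i)$. Uniformly in $t$,
$$P\{\tilde Y_1(t)\ne Y_1(t)\}\le Cn^{-1-\eta},\qquad \sqrt n\,E\|\tilde Y_1(t)-Y_1(t)\|_*\le Cn^{-2\eta}.$$
Fix an integer $k>2/(a\eta)$. The probability that $k$ or more curves are truncated at some grid point is at most $Cn^{2/a-k\eta}\to0$. Since $EF^2<\infty$, we also have $\max_iF_i=o_P(\sqrt n)$. Together these facts give $\|Z_n^\circ-\tilde Z_n^\circ\|_{\mathscr B_*}=o_P(1)$.

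Projection onto a ball is a contraction, so (10) holds for $\tilde Y_1$. By Proposition 1, the largest increment of $\tilde Z_n$ over a dyadic interval of length $2^{-m}$ has expected norm at most $C(\sqrt m\,2^{-\tau m}+mn^{-\eta})$. By dyadic chaining, the expected modulus of continuity of $\tilde Z_n^\circ$ at $2^{-m'}$, for $1\le m'\le m_0$, is at most
$$C\sum_{m\ge m'}\sqrt m\,2^{-\tau m}+Cm_0^2n^{-\eta}.$$
As $m_0=O(\log n)$, this tends to zero when $n\to\infty$ and then $m'\to\infty$. □

Let $\mathbf T_h:\mathscr B_*\to\mathscr B$ apply $\mathbf K_h$ in both variables, so that $\mathbf T_hZ_n=\sqrt n(\gamma_{nh}-\gamma_h)$. By (3), these operators are uniformly bounded. As $h\to0$ they converge strongly to the natural map $\mathbf T_0:\mathscr B_*\to\mathscr B$.

**Proposition 3.** *Assume (C1), $X\in\mathscr P_p(\gamma)$ and (B$_p$). Let $\hat h\in(0,1]$ be a function of the sample such that*
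$$\hat h\to0\ \text{ in probability},\qquad P(\hat h\ge h_n)\to1.\tag{11}$$
*Then $\|\mathbf T_{\hat h}Z_n-\mathbf T_0Z_n^\circ\|_{\mathscr B}\to0$ in probability. The same holds for $Z_n'$ and $Z_n''$.*

**Proof.** Let $d_n=d(n,h_n)$, and let $M_n$ be the sum of the $\min(d_n,n)$ largest of $F_1,\dots,F_n$. By (C1),
$$\sup_tE\{|X(t)-X^\circ(t)|\,\|X\|_*\}\le Cn^{-2}.$$
Combining this with (3) and with Lemma 2 for $w_i=\|X_i\|_*$, we get
$$\sup_{h\ge h_n}\|\mathbf T_h(Z_n-Z_n^\circ)\|_{\mathscr B}\le Cn^{-1/2}M_n+O_P(n^{-1/2}).\tag{12}$$
Lemma 2 bounds absolute values, so (12) also holds for $Z_n'$ and $Z_n''$.

If $p=\infty$, then $M_n\le Cd_n=o(\sqrt n)$. If $p<\infty$, Hölder's inequality gives, for every $L>0$,
$$M_n\le Ld_n+d_n^{1-1/p}n^{1/p}\Big(\frac1n\sum_iF_i^p1_{\{F_i>L\}}\Big)^{1/p}.$$
Here $d_n=o(\sqrt n)$. Also $d_n^{1-1/p}n^{1/p}=O(\sqrt n)$, because $\theta(1-1/p)=1/2-1/p$. Letting $n\to\infty$ and then $L\to\infty$ shows that $M_n=o_P(\sqrt n)$.

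Finally, $Z_n^\circ$ is tight by Proposition 2, and $\mathbf T_h\to\mathbf T_0$ uniformly on compact sets. Hence $(\mathbf T_{\hat h}-\mathbf T_0)Z_n^\circ\to0$ in probability, and likewise for the other two processes. □

To construct a band, keep each smoothed curve $X_{i\hat h}$ independently with probability $1/2$. Let $\phi^*$ be the $j$th unit eigenfunction computed from the curves kept, signed so that $(\phi^*,\hat\phi_{j\hat h})\ge0$. For $0<\alpha<1$, let $\hat c_\alpha$ be the $(1-\alpha)$-quantile of $\|\phi^*-\hat\phi_{j\hat h}\|_\infty$ given the sample.

**Theorem 1.** *Let $2\le p\le\infty$. Assume (C1), $X\in\mathscr P_p(\gamma)$, (B$_p$) and (11).*

(a) *$\sqrt n(\hat\phi_{j\hat h}-\phi_{j\hat h})$ converges in distribution in $C[0,1]$ to a centred Gaussian element $G_j$ with the covariance of $(X,\phi_j)\mathbf R_jX$.*

(b) *If $G_j$ is not identically zero, then $P\{\|\hat\phi_{j\hat h}-\phi_{j\hat h}\|_\infty\le\hat c_\alpha\}\to1-\alpha$.*

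(c) *If $\sqrt n\|\gamma_{\hat h}-\gamma\|_\infty\to0$ in probability, then (a) and (b) hold with $\phi_j$ in place of $\phi_{j\hat h}$. It suffices that $\sqrt n\,\omega(\hat h)\to0$ in probability.*

**Proof.** Keep curve $i$ when $\varepsilon_i=1$. Then $\phi^*$ is the $j$th eigenfunction of $\gamma_{n\hat h}+n^{-1/2}\mathbf T_{\hat h}Z_n'$. Define $\phi^{**}$ in the same way from the $\varepsilon_i'$. By (4) and Propositions 2 and 3, all the kernels involved tend to $\gamma$ in $\mathscr B$ in probability. So (2) shows that
$$\sqrt n\,(\hat\phi_{j\hat h}-\phi_{j\hat h},\ \phi^*-\hat\phi_{j\hat h},\ \phi^{**}-\hat\phi_{j\hat h})$$
converges to three independent centred Gaussian elements. Since $E\{(X,\phi_j)\mathbf R_jX\}=\lambda_j\mathbf R_j\phi_j=0$, each has the law of $G_j$. This proves (a).

For (b) we use the standard argument with two resamples (see Bücher and Kojadinovic, 2019). The distribution function $Q$ of $\|G_j\|_\infty$ is continuous, and strictly increasing on $[0,\infty)$ (Gaenssler et al., 2007). Let $Q_n$ be the conditional distribution function of $\sqrt n\|\phi^*-\hat\phi_{j\hat h}\|_\infty$. The joint convergence gives $EQ_n(x)\to Q(x)$ and $EQ_n^2(x)\to Q^2(x)$. Thus $\sqrt n\,\hat c_\alpha\to Q^{-1}(1-\alpha)$ in probability, and (b) follows from (a).

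Part (c) follows from (4). □

**Remark 2.** Consistency alone needs no lower bound on $h$. Under (C1), for $X\in\mathscr P_p(\gamma)$ and any $h_n\to0$, the strong law in $\mathscr B_*$ and Lemma 1 give $\|\hat\phi_{jh_n}-\phi_j\|_\infty\to0$ a.s. Then (12) and Hölder's inequality give
$$\|\hat\phi_{jh_n}-\phi_{jh_n}\|_\infty=O_P\big(n^{-1/2}+\{d(n,h_n)/n\}^{1-1/p}\big).$$

### 4.2. Necessity of the bandwidth condition

The next lemma allows us to match a prescribed covariance exactly. Put $\beta=a/2$, and let $\|x\|_{(\beta)}$ be the sum of $\|x\|_\infty$ and the $\beta$-Hölder constant of $x$.

**Lemma 3.** *If (C1) holds and $0\preceq\gamma'\preceq2\gamma$, there is a symmetric process $W$ with covariance $\gamma'$ such that $\|W\|_{(\beta)}$ is a finite constant.*

**Proof.** We may assume $\gamma'\ne0$. By Kolmogorov's criterion, there is a centred Gaussian process $V$ with covariance $\gamma'$ and $v=E\|V\|_{(\beta)}^2<\infty$. Take $W=\sqrt v\,V/\|V\|_{(\beta)}$ under the probability measure $v^{-1}\|V\|_{(\beta)}^2\,dP$. □

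Suppose that $H$ is unbounded. For a power of two $N\ge32$, let $N^+$ be the least power of two with $H(N^+/8)\ge N^2$. A *ladder* is a sequence $N_1,N_2,\dots$ with $N_{l+1}=N_l^+$.

**Lemma 4.** (a) *$N^+\ge2N^4$ and $H^{[3]}(N^+)\le N$.*

(b) *There is a function $S_N:\mathbb R\to[0,1]$ of period $1/N$, with $S_N(0)=1$ and $\operatorname{Lip}(S_N)\le N^+/8$, that is nonzero on at most a fraction $2/N$ of each period. If $U$ is uniform on $[0,1]$, then*
$$E\{S_N(t+U)S_N(s+U)\}\preceq C_0\gamma_\omega(t,s),\tag{13}$$
*where $C_0$ does not depend on $N$.*

(c) *Let $(N_l)$ be a ladder, let $t_0,u_1,\dots,u_k$ be real, and let $z_1,\dots,z_k\in\{0,1\}$. Then some $t\in[t_0,t_0+2/N_1]$ satisfies $|S_{N_l}(t+u_l)-z_l|\le1/4$ for all $l\le k$.*

**Proof.** (a) The first bound follows from $H(x)\le2\sqrt x$. By minimality, $H(N^+/16)<N^2$. So (5) gives successively $H(N^+)\le5N^2$, $H^{[2]}(N^+)\le5N$ and $H^{[3]}(N^+)\le2\sqrt{5N}\le N$.

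(b) Let $m$ range over the integers with $N^2\le2^m\le N^+/8$, and put $\rho=\sum_m\rho_m$. By (5) and (6), $\rho\ge N^2-2N\ge N$. With $\Lambda(t)=\max(1-|t|,0)$, define
$$S_N(t)=\sum_m\frac{\rho_m}\rho\sum_{v\in\mathbb Z}\Lambda\big(2^m(t-v/N)\big).$$
All the properties other than (13) are immediate. For $k\ne0$, the $k$th Fourier coefficient of $S_N$ on $[0,1]$ satisfies
$$|\hat S_N(k)|\le\frac N\rho\sum_m2^{-m/2}\omega(2^{-m})\min(1,4^m/k^2)\le C\sigma_k.$$
For the last step, use $\omega(2^{-m})\le\omega(1/|k|)\max(1,|k|2^{-m})$ and sum the two geometric series. Also $|\hat S_N(0)|\le1$. The left side of (13) equals $\sum_k|\hat S_N(k)|^2\cos2\pi k(t-s)$, so (13) follows.

(c) Start at $t_0$. For $l=1,\dots,k$, move to the right by less than $1/N_l$ to a point where $S_{N_l}(t+u_l)=z_l$. The moves after step $l$ add up to at most $2/N_{l+1}$, so they change this value by at most $1/4$. □

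From now on, when (C2) holds, we fix $t_0\in(0,1)$ with $g(t_0)>0$, changing the sign of $g$ if necessary.

**Proposition 4.** *Assume (C1) and (C2). Let $2\le p\le\infty$, and let $h_n\to0$ violate (B$_p$). Then there is $X\in\mathscr P_p(\gamma)$ for which neither $\sqrt n(\hat\phi_{jh_n}-\phi_{jh_n})$ nor $\sqrt n(\hat\phi_{jh_n}-\phi_j)$ is tight in $C[0,1]$. If $p<\infty$, their norms tend to infinity in probability along a subsequence.*

**Proof.** The function $H$ is unbounded, since otherwise $d(n,h_n)=1$ for large $n$.

*Step 1: parameters.* We choose $1=n_0<n_1<\cdots$ recursively. For $r\geq1$, put
$$\kappa_r=\begin{cases}\lceil4^rn_r^\theta\rceil,&p<\infty,\\ \lceil\eta\sqrt{n_r}\,\rceil,&p=\infty,\end{cases}\qquad \pi_r=\frac{\kappa_r}{n_r},\qquad A_r=(2^r\pi_r)^{-1/p},$$
where $\eta>0$ is small. Let $N_{r1},N_{r2},\dots$ be the ladder that starts at the least power of two not below $\max(32,n_r^{4/a})$.

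Because (B$_p$) fails, there are arbitrarily large $n_r$ with $d(n_r,h_{n_r})\ge4\kappa_r$. We take one so large that
$$\pi_r\le2^{-r-1}/n_{r-1},\qquad n_r\ge N_{r',\kappa_{r'}+1}\quad\text{for all }r'<r.\tag{14}$$
Then $1\le A_r\le\sqrt{n_r}$, $\sum_r\pi_r\le1/2$ and $\sum_r\pi_rA_r^2\le1$. Moreover,
$$\frac{\kappa_rA_r}{\sqrt{n_r}}\ge\begin{cases}2^{r/2},&p<\infty,\\ \eta,&p=\infty.\end{cases}\tag{15}$$

By (5), a bounded number of iterations of $H$ brings $N_{r1}$ below $n_r$ when $r$ is large. If $1/h_{n_r}\le N_{r,\kappa_r+2}$, Lemma 4(a) would therefore give $d(n_r,h_{n_r})\le3\kappa_r+C$. This is false for large $r$, since $\kappa_r\to\infty$. Using Lemma 4(a) again, we obtain for large $r$
$$h_{n_r}N_{r,\kappa_r+1}\le N_{r1}^{-3}.\tag{16}$$

*Step 2: the process.* With probability $\pi_r$, let the curve be of *type $r$*, namely
$$X=c_0\,\varepsilon\,(\phi_j+A_r\,g\,S),\qquad S(t)=S_{N_{rL}}(t+U).$$
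Here $\varepsilon$ is a symmetric sign, $U$ is uniform on $[0,1]$, $L$ is uniform on $\{1,\dots,\kappa_r\}$, and the three are independent.

Let $\gamma_1$ be the total contribution of these types to the covariance. Mercer's theorem gives $\lambda_j\phi_j(t)\phi_j(s)\preceq\gamma(t,s)$. With (13) and (C2), this yields
$$\gamma_1\preceq2c_0^2(\lambda_j^{-1}+C_0)\gamma\preceq\gamma$$
for a small enough $c_0>0$. With the remaining probability $\pi_0\ge1/2$, let $X=W$, where $W$ is given by Lemma 3 for $\gamma'=(\gamma-\gamma_1)/\pi_0$. Then $X$ is centred and continuous, and its covariance is exactly $\gamma$.

For type $r$, Lemma 4(b) and $g(0)=g(1)=0$ give
$$E|A_rS(t)|^8\le2n_r^4/N_{r1}\le2,\qquad\|A_rgS\|_*^2\le Cn_r^{-3}.\tag{17}$$
Hence $\sup_tEX^8(t)<\infty$ and $\|X\|_*\le C$. Also $F\le CA_r$ on type $r$. Since $\sum_r\pi_rA_r^p=1$ for $p<\infty$, and $A_r=1$ for $p=\infty$, we have $X\in\mathscr P_p(\gamma)$.

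*Step 3: the sample.* Let $n=n_r$ and $h=h_{n_r}$, and put $\hat\xi_i=(X_{ih},\hat\phi_{jh})$. Then $|\hat\xi_i|\le C$. Write $\varepsilon_i$ and $S^{(i)}$ for the sign and the function $S$ of the $i$th curve. Each of the following events has probability tending to one as $r\to\infty$.

(i) No curve has type greater than $r$. This follows from (14).

(ii) At least $\kappa_r/2$ values of $L$ occur among the curves of type $r$. Indeed, each value occurs with probability $1-(1-1/n)^n>0.6$. The indicators of these events are negatively correlated, so Chebyshev's inequality applies.

(iii) $\lambda_j/2\le\hat\lambda_{jh}\le2\lambda_j$, and $\varepsilon_i\hat\xi_i\ge c_0/2$ for all curves of type $r$. Indeed, $E\iint(\gamma_{nh}-\gamma_h)^2\le C/n$ and $\gamma_h\to\gamma$. So $\hat\lambda_{jh}\to\lambda_j$ and $\|\hat\phi_{jh}-\phi_j\|_2\to0$ in probability. By (3) and (17), $\varepsilon_i\hat\xi_i\to c_0$ in probability, uniformly over the curves of type $r$.

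*Step 4: the oscillation.* Assume (i)–(iii), and let $I_r=[t_0,t_0+2/N_{r1}]$. Write the equation $\hat\lambda_{jh}\hat\phi_{jh}=n^{-1}\sum_i\hat\xi_iX_{ih}$ as
$$\hat\lambda_{jh}\hat\phi_{jh}(t)=\frac{c_0A_r}n\,g(t)\sum_{i\text{ of type }r}\varepsilon_i\hat\xi_iS^{(i)}(t)+\psi(t).\tag{18}$$
The remainder $\psi$ has two parts. The first comes from $W$, from $\phi_j$ and from the types below $r$. By (14) its $\beta$-Hölder constant is at most $Cn$, while $|I_r|^\beta\le2n^{-2}$. The second is the error made in replacing $\mathbf K_h(gS^{(i)})$ by $gS^{(i)}$. By (3) and (16), it is at most $CA_rN_{r1}^{-3}$. So the oscillation of $\psi$ on $I_r$ is at most $C/n$.

All terms of the sum in (18) are nonnegative. Each is nonzero on at most a fraction $2/N_{r1}<1/n$ of $I_r$, because $I_r$ consists of whole periods. Hence the sum vanishes at some point of $I_r$.

On the other hand, select one curve for each value of $L$ that occurs. By Lemma 4(c), there is a point of $I_r$ where all the selected $S^{(i)}$ are at least $3/4$. At that point the sum is at least $3c_0\kappa_r/16$. For large $r$ we have $g\ge g(t_0)/2$ on $I_r$, so the oscillation of $\hat\phi_{jh}$ on $I_r$ is at least $c\kappa_rA_r/n$.

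By (C1), $\gamma$ and $\gamma_h$ are $a$-Hölder in each variable, uniformly in $h$. The same is then true of $\phi_j$ and, for small $h$, of $\phi_{jh}$. Their oscillations on $I_r$ are therefore $O(1/n)$. Since $|I_r|\to0$, the assertions follow from (15). □

Theorem 1 and Proposition 4 together give the characterization.

**Theorem 2.** *Let $\gamma$ satisfy (C1) and (C2), let $\lambda_j$ be positive and simple, let $2\le p\le\infty$ and let $h_n\to0$. The following are equivalent:*

(a) *$\sqrt n(\hat\phi_{jh_n}-\phi_{jh_n})$ is asymptotically Gaussian in $C[0,1]$ for every $X\in\mathscr P_p(\gamma)$;*

(b) *the bandwidths satisfy (B$_p$).*

*If $\sqrt n\|\gamma_{h_n}-\gamma\|_\infty\to0$, the same holds with $\phi_j$ in place of $\phi_{jh_n}$.*

**Remark 3.** Let $\omega(\delta)=\delta^\nu$, as in Remark 1. Write $\log^*x$ for the number of logarithms needed to bring $x$ down to at most $1$. For large $n$ and $h\le1/n$, the depth behaves as follows.

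- If $\nu<1/2$, then $H(x)$ is of order $x^{1/2-\nu}$, and $d(n,h)$ is of order $1+\log\{\log(1/h)/\log n\}$.
- If $\nu=1/2$, then $H(x)=\log x$, and $d(n,h)=\log^*(1/h)-\log^*n+O(1)$.
- If $\nu>1/2$, then $H$ is bounded, and $d(n,h)=1$.

Thus (B$_p$) takes the following form. In the column $p=2$, the inequality must hold for some fixed $k$ and all large $n$.

| | $p=2$ | $2<p<\infty$ | $p=\infty$ |
|---|---|---|---|
| $\nu<1/2$ | $1/h_n\le n^k$ | $\log\log(1/h_n)=O(n^\theta)$ | $\log\log(1/h_n)=o(\sqrt n)$ |
| $\nu=1/2$ | $1/h_n\le\exp^{[k]}(n)$ | $\log^*(1/h_n)=O(n^\theta)$ | $\log^*(1/h_n)=o(\sqrt n)$ |
| $\nu>1/2$ | no restriction | no restriction | no restriction |

The assumption $|\gamma(t,s)-\gamma(t,t)|\le C|t-s|$ of Boente and Fraiman (2000) implies (C1) with $\nu=1/2$. Their requirement $nh_n\to0$ is then the sufficient condition in Theorem 1(c).

### 4.3. Estimates without smoothing

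The raw sample eigenfunctions lie in the linear span of $X_1,\dots,X_n$. So do the eigenfunctions, for nonzero eigenvalues, of any reweighted or trimmed sample covariance. The last result covers all such estimates, even if their coefficients are chosen with knowledge of $\phi_j$.

**Theorem 3.** *Let $\gamma$ satisfy (C1) and (C2), and let $H$ be unbounded. For every positive sequence $\eta_n\to0$ there is a uniformly bounded, centred, continuous process with covariance $\gamma$ such that, almost surely, for all large $n$,*
$$\inf_{v\in\mathbb R^n}\Big\|\sum_{i=1}^nv_iX_i-\phi_j\Big\|_\infty\ge\eta_n.$$

**Proof.** Fix a ladder $(N_l)$. Choose $n_1<n_2<\cdots$ with $\eta_n\le8^{-r}/r$ for $n\ge n_r$. Put $B_r=n_{r+1}^4$ for $r\geq0$, and $I_r=[t_0,t_0+2/N_{B_r+1}]$. Taking each $n_{r+1}$ large enough, we can ensure that, for $r\ge1$, $I_r\subset[0,1]$ and
$$N_{2B_{r-1}+1}|I_r|+|I_r|^\beta\le8^{-r}/r.\tag{19}$$

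Let $L_r$ be uniform on $\{B_r+1,\dots,2B_r\}$, let $U$ be uniform on $[0,1]$, and let $\varepsilon$ be a symmetric sign, all independent. Define
$$V(t)=\sum_{r\ge1}8^{-r}S_{N_{L_r}}(t+U),\qquad X=c_0\varepsilon gV+W.$$
By convexity, (13) and (C2), the covariance $\gamma_1$ of $c_0\varepsilon gV$ satisfies $\gamma_1\preceq\gamma$ for small $c_0>0$. Take $W$ from Lemma 3, independent of the other variables and with covariance $\gamma-\gamma_1$. Then $X$ is uniformly bounded, centred and continuous, and has covariance $\gamma$.

The probability that two of the first $n_{r+1}$ curves have the same value of $L_r$ is at most $n_{r+1}^{-2}$. By the Borel–Cantelli lemma, these values are almost surely distinct for all large $r$. Fix such an $r$, and let $n_r\le n<n_{r+1}$.

Let $8^{-r}S^{(i)}$ be the $r$th term of the series $V_i$ of the $i$th curve, and let $x=\sum_{i\le n}v_iX_i$. Apply Lemma 4(c) twice to the ladder that starts at $N_{B_r+1}$. This gives $t,t'\in I_r$ such that
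$$v_i\varepsilon_i\{S^{(i)}(t)-S^{(i)}(t')\}\ge|v_i|/2\qquad\text{for all }i\le n.$$
The later terms of $V_i$ have a sum in $[0,8^{-r}/7]$. By (19), the sum of the earlier terms and the functions $g$, $W_i$ and $\phi_j$ each oscillate by at most $C8^{-r}/r$ on $I_r$. Consequently, for large $r$,
$$x(t)-x(t')\ge8^{-r}\Big\{c_0g(t_0)\Big(\frac12-\frac17\Big)-\frac Cr\Big\}\sum_i|v_i|\ge c\,8^{-r}\sum_i|v_i|.$$

We may assume $\|x-\phi_j\|_\infty\le1/2$. Since $\|\phi_j\|_\infty\ge1$ and the curves are uniformly bounded, this forces $\sum_i|v_i|\ge c$. Therefore
$$2\|x-\phi_j\|_\infty\ge c\,8^{-r}-C8^{-r}/r.$$
For large $r$ the right side exceeds $2\eta_n$, uniformly in $v$. □

**Remark 4.** The process of Theorem 3 belongs to $\mathscr P_\infty(\gamma)$. Take, for instance, $\gamma(t,s)=\min(t,s)$ and $h_n=n^{-2}$. By Theorem 1, the kernel-based estimate then converges uniformly at rate $n^{-1/2}$, on the same data for which no combination of the raw curves does better than $\eta_n$.

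The negative results concern the worst case among processes with a given covariance. A Gaussian process satisfying (C1) has Hölder trajectories and needs no smoothing, but its covariance alone does not guarantee this. Discrete or noisy observation, and the best choice among the bandwidths allowed by Theorem 1, are not treated here.

## References

Boente, G., Fraiman, R., 2000. Kernel-based functional principal components. Statist. Probab. Lett. 48, 335–345.

Bücher, A., Kojadinovic, I., 2019. A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. J. Theoret. Probab. 32, 1145–1165.

Cai, L., Li, W., Hu, Q., 2026. Inference theory for functional covariance structure across sampling regimes. arXiv:2611.41049.

Chernozhukov, V., Chetverikov, D., Kato, K., 2017. Central limit theorems and bootstrap in high dimensions. Ann. Probab. 45, 2309–2352.

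Dauxois, J., Pousse, A., Romain, Y., 1982. Asymptotic theory for the principal component analysis of a vector random function: some applications to statistical inference. J. Multivariate Anal. 12, 136–154.

Dette, H., Kokot, K., Aue, A., 2020. Functional data analysis in the Banach space of continuous functions. Ann. Statist. 48, 1168–1192.

Dudley, R.M., 1974. Metric entropy and the central limit theorem in $C(S)$. Ann. Inst. Fourier 24, 49–60.

Gaenssler, P., Molnár, P., Rost, D., 2007. On continuity and strict increase of the CDF for the sup-functional of a Gaussian process with applications to statistics. Results Math. 51, 51–60.

Giné, E., Nickl, R., 2008. Uniform central limit theorems for kernel density estimators. Probab. Theory Related Fields 141, 333–387.

Hahn, M.G., 1977. Conditions for sample-continuity and the central limit theorem. Ann. Probab. 5, 351–360.

Hahn, M.G., Klass, M.J., 1977. Sample-continuity of square-integrable processes. Ann. Probab. 5, 361–370.

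Hall, P., Hosseini-Nasab, M., 2009. Theory for high-order bounds in functional principal components analysis. Math. Proc. Cambridge Philos. Soc. 146, 225–256.

Holzmann, H., Wilk, K., 2026. Transferring supremum-norm rates and weak convergence of covariance kernel estimators to functional principal components. arXiv:2607.01931.

Pezzulli, S.D., Silverman, B.W., 1993. Some properties of smoothed principal components analysis for functional data. Comput. Statist. 8, 1–16.

Radulović, D., Wegkamp, M., 2000. Weak convergence of smoothed empirical processes: beyond Donsker classes. In: High Dimensional Probability II. Birkhäuser, Boston, pp. 89–105.

Rice, J., Silverman, B.W., 1991. Estimating the mean and covariance structure nonparametrically when the data are curves. J. Roy. Statist. Soc. Ser. B 53, 233–243.

Silverman, B.W., 1996. Smoothed functional principal components analysis by choice of norm. Ann. Statist. 24, 1–24.

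Strassen, V., Dudley, R.M., 1969. The central limit theorem and $\varepsilon$-entropy. In: Probability and Information Theory, Lecture Notes in Mathematics, Vol. 89. Springer, Berlin, pp. 224–231.

Yurinskii, V.V., 1976. Exponential inequalities for sums of random vectors. J. Multivariate Anal. 6, 473–499.
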